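\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sop}{\sigma_{\rm op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
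\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Unifying the Stochastic Gradient and Cutting-Plane Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of stochastic gradient descent (SGD) is the sum of an optimal statistical term and an optimization term that grows polynomially with the conditioning of the problem. With exact gradients, cutting-plane methods replace the conditioning by the dimension $d$. We study whether this remains possible under noise of variance $\sigma^2$. We give a method that minimizes a convex $G$-Lipschitz function on a domain of radius $R$ to accuracy $\eps$ with $\cO\bigl(d(1+S)\log\frac{GR}{\eps}+S^2\bigr)$ stochastic gradients, where $S=\sigma R/\eps$. The best earlier bound with a polylogarithmic dependence on $G$ was $\tilde\cO(d+dS^2)$. In particular, the optimal rates $\sigma R/\sqrt T$ and, under strong convexity, $\sigma^2/(\mu T)$ are attained up to constants after $\tilde\cO(d^2)$ oracle calls. We also prove that a mixed term is unavoidable: every method needs $\Omega(dS^{2/7}/\log d)$ calls, even for additive Gaussian noise with known covariance. Hence the sum $\tilde\cO(d+S^2)$ of the deterministic and the statistical complexity cannot be achieved.
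\end{abstract}

\section{Introduction}
We study the problem
\begin{align*}
 f^\star:=\min_{\xx\in\cX}f(\xx)
\end{align*}
for a convex function $f\colon\R^d\to\R$ and a compact convex set $\cX$, and we fix a minimizer $\xx^\star\in\cX$. The function is accessed through an oracle. A call at $\xx\in\cX$ returns a fresh sample $\vg$ from a distribution that depends only on $\xx$. We work under the following assumptions.

\begin{assumption}[Unbiased oracle]\label{ass:1}
The mean $\nabla f(\xx):=\E\,\vg$ is a subgradient of $f$ at $\xx$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:2}
There are known constants $\sigma\ge\sop\ge0$ such that
\begin{align*}
 \E\norm{\vg-\nabla f(\xx)}^2\le\sigma^2\,,\qquad
 \E\lin{\vg-\nabla f(\xx),\vv}^2\le\sop^2\norm{\vv}^2\,,\qquad\forall\xx\in\cX,\ \vv\in\R^d\,.
\end{align*}
\end{assumption}
\noindent The second inequality is no restriction, as one can always take $\sop=\sigma$. The noise may be heavy-tailed, and its covariance may vary with $\xx$.

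\begin{assumption}[Scale]\label{ass:3}
There are a known point $\xx_0\in\cX$ and known constants $G,R>0$ with $\norm{\xx-\xx_0}\le R$ and $\norm{\nabla f(\xx)}\le G$ for all $\xx\in\cX$.
\end{assumption}

\citet{stich} gave a single analysis that covers gradient descent and SGD. On unconstrained $L$-smooth problems it yields accuracy $\eps$ after
\begin{align}
 \cO\left(\frac{LR^2}{\eps}+\frac{\sigma^2R^2}{\eps^2}\right)
 \qquad\text{or}\qquad
 \cO\left(\frac L\mu\log\frac{LR^2}{\eps}+\frac{\sigma^2}{\mu\eps}\right)\label{eq:stich}
\end{align}
oracle calls, in the convex and the $\mu$-strongly convex case respectively. Thus noise merely \emph{adds} the unavoidable statistical term to the deterministic complexity. The same is true for the subgradient method and for accelerated methods \citep{lan,ghadimi}.

On badly conditioned problems none of these methods is the right deterministic benchmark, because cutting-plane methods need only $\cO\bigl(d\log\frac{GR}\eps\bigr)$ exact gradients \citep{ny}. A unified theory in the spirit of~\eqref{eq:stich} would predict the complexity\footnote{The symbol $\cO$ hides absolute constants only, and $\tilde\cO$ also hides polylogarithmic factors in $d$, $S$ and $GR/\eps$.}
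\begin{align}
 \tilde\cO\bigl(d+S^2\bigr)\,,\qquad\text{where } S:=\frac{\sigma R}{\eps}\,.\label{eq:additive}
\end{align}
This paper asks how close one can come to~\eqref{eq:additive}.

\subsection{Contribution}
We give a method that reaches expected error $\eps$ with an expected number of
\begin{align}
 \cO\left(d\Lambda+d\Lambda\,\frac{\sop R}{\eps}+\frac{\sigma^2R^2}{\eps^2}\right)\,,\qquad\Lambda:=\ln\left(2+\frac{GR}\eps\right)\,,\label{eq:main}
\end{align}
oracle calls (Theorem~\ref{thm:upper}). The first term is the complexity of the deterministic problem. The last term is the statistical lower bound $\Omega(S^2)$ of \citet{ny}, with no factor of $d$ and no logarithm. Since~\eqref{eq:main} is $\cO(d^2\Lambda^2+S^2)$, the method is optimal up to a constant whenever $S\ge d\Lambda$. For strongly convex functions we obtain the analogous bound with last term $\sigma^2/(\mu\eps)$ (Corollary~\ref{cor:strong}).

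We then show that \eqref{eq:additive} is \emph{false}. If $GR/\eps\ge d^2$, and $d$ and $S$ exceed an absolute constant, every randomized method needs
\begin{align}
 \Omega\left(\frac{d\,S^{2/7}}{\log d}+S^2\right)\label{eq:lower}
\end{align}
calls (Theorem~\ref{thm:lower}). For $S=\sqrt d$ and $GR/\eps=d^2$, the deterministic and the statistical complexity are both $\tilde\cO(d)$, yet the problem requires $\Omega(d^{8/7}/\log d)$ calls.

The two results do not determine the exponent of $S$ in the mixed term. They confine it to $[2/7,1]$, whereas earlier results allowed any value in $[0,2]$.

\subsection{Related Work}
Cutting-plane methods with polynomial running time and $\tilde\cO(d)$ oracle calls go back to \citet{vaidya}; see \citet{lsw} for a faster variant. Their stochastic versions average samples until each single cut is accurate to within $\eps$ \citep{gladin,sz,mosz}. Under a variance bound this takes about $S^2$ samples per cut and gives $\tilde\cO(d+dS^2)$ in total. We know of no better earlier bound that is polylogarithmic in $G$. For $S\ge1$, the bound~\eqref{eq:main} is smaller by the factor $\min\{S,d\}$, up to logarithms.

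The closest work is that of \citet{mosz}. They attain~\eqref{eq:additive} for isotropic noise, which is of size $\sigma/\sqrt d$ in each fixed direction with high probability, and they prove a matching lower bound in that model. They leave open whether a variance bound alone suffices. Theorem~\ref{thm:lower} shows that it does not.

Our method borrows several ideas. Without cuts it is dual averaging \citep{nesterov}. Its metric and the determinant argument come from the online Newton step \citep{hak}. Treating a cut separately once its slack has grown is an idea of \citet{av}. Paying for a deteriorating metric by a negative term in the potential also occurs in online portfolio selection \citep{zak}. The main new idea is to use inaccurate cuts only to build a preconditioner, and to leave the final accuracy to SGD.

Our hard function combines a chain of affine pieces in the style of \citet{nem94} with a term $\norm{\cdot}_\infty$ that hides the chain. This combination, and the use of robustly independent queries, are due to \citet{mssv}, who proved memory lower bounds for exact oracles. In their setting the method cannot store a random matrix. In ours, noise prevents the method from learning it.

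\section{Motivating Examples}
We first illustrate~\eqref{eq:main} and explain the form of Assumption~\ref{ass:2}.

\paragraph{Example 1 (Exact Subgradients).} For $\sigma=0$ the bound is $\cO(d\Lambda)$, as for the center-of-gravity method. No volumes or centroids have to be computed, since each iterate minimizes an explicit convex piecewise quadratic function.

\paragraph{Example 2 (Ill-Conditioned Smooth Problems).} Let $f$ be $L$-smooth and $\mu$-strongly convex, with its unconstrained minimizer in $\cX$. Then we can take $G=2LR$. The statistical term dominates the bound for SGD after $\tilde\cO(L/\mu)$ calls, and the bound for accelerated SGD after $\tilde\cO(\sqrt{L/\mu})$ calls. For our method this happens after $\tilde\cO(d^2)$ calls, and $L$ appears only inside logarithms.

\paragraph{Example 3 (Evenly Spread Noise).} Suppose that $\sop^2=\cO(\sigma^2/d)$. This holds, for instance, when the coordinates of the gradient are independently and unbiasedly rounded to a grid. The middle term of~\eqref{eq:main} is then $\cO(\sqrt d\,\Lambda S)$, so the total is $\cO(d\Lambda^2+S^2)$. This is the rate of \citet{mosz}, obtained from second moments only and without a logarithm on $S^2$.

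\paragraph{Example 4 (Multiplicative Noise).} \citet{stich} assumes only $\E\norm{\vg}^2\le2L(f(\xx)-f^\star)+\sigma^2$. In that generality no function of $d$ can replace $L/\mu$. Take $f(x)=\frac\mu2(x-x^\star)^2$ on $\R$, and let the oracle return $\frac L\mu f'(x)$ with probability $\frac\mu L$ and zero otherwise. The condition holds with $\sigma=0$, but the first $\frac{L}{10\mu}$ answers all vanish with probability at least $\frac9{10}$. For this reason we bound the variance separately from the mean.

\section{Convergence Analysis Part I---A Method and Its Recursion}
The idea is as follows. A cut computed from $m$ samples has an error of order $\sop R/\sqrt m$ at $\xx^\star$. We require this error to be below a threshold $\tau$, which may be much larger than $\eps$. About $D\approx d\Lambda$ such cuts produce a metric in which gradients have length $\cO(\tau)$ and the effective radius is $\sqrt D$. In this metric SGD needs about $D\tau^2/\eps^2$ steps. The two costs balance at $\tau\approx\eps\sqrt m$, and then $m\approx\sop R/\eps$ is enough. As the metric cannot be built in advance, the method interleaves the two operations.

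\paragraph{Models.} Write $s_+:=\max\{s,0\}$ and $\phi(s):=(1+s)_+^2-1$. The function $\phi$ is convex, nondecreasing and continuously differentiable, and $\phi(s)\ge2s$. A \emph{model} is a function
\begin{align*}
 V(\uu)=\lambda\norm{\uu-\xx_0}^2+\ell(\uu)+\sum_i\phi\bigl(\lin{\va_i,\uu-\vc_i}\bigr)
\end{align*}
with $\ell$ affine. We call the terms of the sum \emph{cuts}. The \emph{center} of $V$ is its minimizer $\xx$ over $\cX$, and its \emph{metric} is $H:=\lambda I+\sum_i\va_i\va_i^\top$. We write $\norm{\vv}_H^2:=\vv^\top H\vv$. The model is \emph{taut} if $\lin{\va_i,\xx-\vc_i}\ge-\frac12$ for all $i$.

To \emph{relax} a cut with $s_i:=\lin{\va_i,\xx-\vc_i}<-\frac12$ means to replace it by
\begin{align}
 \phi(s_i)+\phi\bigl(\lin{\theta\va_i,\uu-\xx}\bigr)\,,\qquad\theta:=(1+s_i)_+\,,\label{eq:relax}
\end{align}
where the constant $\phi(s_i)$ is absorbed into $\ell$. The next two lemmas are proved in Appendix~\ref{app:model}.

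\begin{lemma}\label{lem:relax}
Relaxing a cut changes neither the center nor the minimum value of the model. At every point $\uu$, the replacement~\eqref{eq:relax} is at most $\min\bigl\{\phi(s),\,\phi(s_+)-\frac3{16}\bigr\}$, where $s=\lin{\va_i,\uu-\vc_i}$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $V$ be a taut model with center $\xx$ and metric $H$. If $\norm{\vh}_{H^{-1}}\le\frac14$, then
\begin{align*}
 V(\uu)+\lin{\vh+\vv,\uu-\xx}\ge V(\xx)-\frac{\norm{\vh}_{H^{-1}}^2}{2}-\frac{\norm{\vv}^2}{2\lambda}\,,\qquad\forall\uu\in\cX,\ \vv\in\R^d\,.
\end{align*}
\end{lemma}

\paragraph{The method.} For a target accuracy $\eps>0$ set
\begin{gather*}
 D:=\left\lceil52\,d\ln\left(2+\frac{128\,GR}{\eps}\right)\right\rceil\,,\qquad
 m:=\left\lceil\max\left\{1,\ \frac{2^{10}\sop R}{\eps},\ \frac{2^{13}\sigma^2R^2}{D\eps^2}\right\}\right\rceil\,,\\
 \lambda:=\frac D{R^2}\,,\qquad\tau:=\frac{\eps\sqrt m}{64}\,,\qquad\gamma:=\frac2{\eps m}\,.
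\end{gather*}
These choices give
\begin{align}
 \sigma^2\le\frac{\lambda\tau^2}2\,,\qquad\gamma^2\tau^2=\frac1{1024\,m}\,,\qquad\frac{\sop^2R^2}{m\tau^2}\le\frac1{256}\,.\label{eq:par}
\end{align}
Start from $V_0(\uu):=\lambda\norm{\uu-\xx_0}^2$. In round $t=0,1,\dots$ let $\xx_t$ and $H_t$ be the center and the metric of $V_t$, and abbreviate $\norm{\cdot}_t:=\norm{\cdot}_{H_t^{-1}}$. Perform (a) with probability $\frac1{2m}$ and (b) otherwise. Then perform (c).
\begin{itemize}
\item[(a)] Let $\bar\vg$ be the mean of $m$ samples at $\xx_t$. If $\norm{\bar\vg}_t\ge\tau$ and $\norm{\bar\vg}\le G+\tau\sqrt\lambda$, \emph{add a cut}: add $\phi(\lin{\va,\uu-\xx_t})$ to the model, where $\va:=\bar\vg/(8\norm{\bar\vg}_t)$.
\item[(b)] Draw two samples $\vg',\vg$ at $\xx_t$. If $\norm{\vg'}_t\le3\tau$, \emph{take a step}: add $\gamma\lin{\vg,\uu-\xx_t}$ to the model.
\item[(c)] Compute the new center $\xx_{t+1}$ and relax all cuts with $\lin{\va_i,\xx_{t+1}-\vc_i}<-\frac12$. The result is $V_{t+1}$.
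\end{itemize}
Stop once $mD$ steps have been taken. Return the average $\bar\xx$ of the $mD$ points $\xx_t$ at which they were taken.

By Lemma~\ref{lem:relax} every $V_t$ is taut. We call a cut \emph{intact} as long as it has never been relaxed, and we denote by $U_t$ the number of intact cuts in $V_t$.

\begin{lemma}\label{lem:volume}
It holds that $U_t\le5D$ for all $t$.
\end{lemma}
\begin{proof}
Let $\va_1,\dots,\va_U$ be the vectors of the intact cuts of $V_t$, in order of creation, and assume $U\ge1$. Put $A_j:=\lambda I+\sum_{i\le j}\va_i\va_i^\top$. When $\va_j$ was created, the metric dominated $A_{j-1}$. Hence $\va_j^\top A_{j-1}^{-1}\va_j\ge\frac1{64}$ and $\det A_j\ge\frac{65}{64}\det A_{j-1}$.

The two tests in (a) give $\norm{\va_j}^2/\lambda\le\frac1{64}\bigl(1+\frac{G}{\tau\sqrt\lambda}\bigr)^2\le\frac{\Gamma^2}{64}$, where $\Gamma:=1+64GR/\eps$. Bounding the determinant through the trace, we get
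\begin{align*}
 \frac U{65}\le\ln\det\frac{A_U}\lambda\le d\ln\left(1+\frac{U\Gamma^2}{64d}\right)\,.
\end{align*}
Thus $y:=\frac U{65d}$ satisfies $ye^{y/2}\le e^y-1\le2y\Gamma^2$. It follows that $y\le4\ln(2\Gamma)$, and so $U\le260\,d\ln(2\Gamma)\le5D$.
\end{proof}

Let $V_t^+$ be the number obtained from $V_t(\xx^\star)$ by replacing the value $\phi(s)$ of each intact cut with $\phi(s_+)$. Then $V_t^+\ge V_t(\xx^\star)\ge V_t(\xx_t)$. The quantity
\begin{align*}
 r_t:=V_t^+-V_t(\xx_t)+\frac3{16}(5D-U_t)
\end{align*}
takes over the role of $\norm{\xx_t-\xx^\star}^2$ in the analysis of SGD. It is nonnegative by Lemma~\ref{lem:volume}, and $r_0\le\frac{31}{16}D$.

\begin{lemma}\label{lem:rec}
Let $\cF_t$ be the history before round $t$. Let $p_t$ and $q_t$ be the conditional probabilities, given $\cF_t$, that round $t$ takes a step and that it adds a cut. Under Assumptions~\ref{ass:1}--\ref{ass:3},
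\begin{align}
 1&\le4p_t+4mq_t\,,\label{eq:progress}\\
 \E[r_{t+1}\mid\cF_t]&\le r_t-\gamma p_t\bigl(f(\xx_t)-f^\star\bigr)-\frac{q_t}{16}+\frac{p_t}{16m}\,.\label{eq:rec}
\end{align}
\end{lemma}
\begin{proof}
All probabilities and expectations are conditional on $\cF_t$. Let $\vxi$ be the noise in $\vg'$ or in $\bar\vg$. By~\eqref{eq:par} and Markov's inequality, $\norm{\vxi}\le\tau\sqrt\lambda$ with probability at least $\frac12$, and in that case $\norm{\vxi}_t\le\tau$. So $p_t\ge\frac14$ if $\norm{\nabla f(\xx_t)}_t\le2\tau$, and $q_t\ge\frac1{4m}$ otherwise. This proves~\eqref{eq:progress}. We now bound the effect of each operation on $r$.

\emph{Relaxation.} By Lemma~\ref{lem:relax} the minimum value is unchanged. Relaxing an intact cut lowers $V^+$ by at least $\frac3{16}$ and lowers $U$ by one. Relaxing any other cut does not raise $V^+$ and leaves $U$ unchanged. Hence $r$ does not increase.

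\emph{Step.} Apply Lemma~\ref{lem:stable} with $\vh=\gamma\vg'$ and $\vv=\gamma(\vg-\vg')$, noting that $\norm{\vh}_t\le3\gamma\tau\le\frac14$. A step increases $r$ by at most
\begin{align*}
 \gamma\lin{\vg,\xx^\star-\xx_t}+\frac92\gamma^2\tau^2+\frac{\gamma^2\norm{\vg-\vg'}^2}{2\lambda}\,.
\end{align*}
The decision to step does not depend on $\vg$. By convexity, the first term therefore contributes at most $-\gamma p_t(f(\xx_t)-f^\star)$ in expectation. The other two terms are nonnegative, and we count them whether or not the test succeeds. As $\E\norm{\vg-\vg'}^2\le2\sigma^2\le\lambda\tau^2$, they contribute at most $5\gamma^2\tau^2=\frac5{1024m}$.

\emph{Cut.} We use $\phi(s)\ge2s$ and Lemma~\ref{lem:stable} with $\vh=2\va$ and $\vv=\mathbf 0$. They show that the minimum value falls by at most $\frac1{32}$. Since $\lin{\nabla f(\xx_t),\xx^\star-\xx_t}\le0$ and $\norm{\bar\vg}_t\ge\tau$, we have
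\begin{align*}
 \lin{\va,\xx^\star-\xx_t}_+\le\zeta:=\frac{|\lin{\bar\vg-\nabla f(\xx_t),\xx^\star-\xx_t}|}{8\tau}\,.
\end{align*}
So $V^+$ rises by at most $2\zeta+\zeta^2\le\frac1{32}+33\zeta^2$, while $U$ rises by one. In total, a cut changes $r$ by at most $33\zeta^2-\frac18$. Given that (a) is performed, $\E\zeta^2\le\frac{4\sop^2R^2}{64m\tau^2}\le\frac1{4096}$. We again count this term whether or not the tests succeed. The expected contribution is then at most $\frac{33}{8192m}-\frac{q_t}8$.

Finally, $\frac5{1024m}+\frac{33}{8192m}\le\frac1{64m}\le\frac{p_t}{16m}+\frac{q_t}{16}$ by~\eqref{eq:progress}. Adding the contributions gives~\eqref{eq:rec}.
\end{proof}

\section{Convergence Analysis Part II---From the Recursion to Rates}
The recursion~\eqref{eq:rec} controls the error and the number of cuts at the same time.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:1}--\ref{ass:3} the method stops almost surely, and $\E f(\bar\xx)-f^\star\le\eps$. The expected number of oracle calls is at most
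\begin{align*}
 330\,mD=\cO\left(d\left(1+\frac{\sop R}\eps\right)\ln\left(2+\frac{GR}\eps\right)+\frac{\sigma^2R^2}{\eps^2}\right)\,.
\end{align*}
\end{theorem}
\begin{proof}
Let $t_\star\le\infty$ be the number of rounds. The event $\{t<t_\star\}$ belongs to $\cF_t$. Since at most $mD$ steps are taken, $\E\sum_{t<t_\star}p_t\le mD$. We sum~\eqref{eq:rec} over $t<\min\{t_\star,t_0\}$, use $r_t\ge0$, and let $t_0\to\infty$. By monotone convergence,
\begin{align}
 \gamma\,\E\sum_{t<t_\star}p_t\bigl(f(\xx_t)-f^\star\bigr)+\frac1{16}\,\E\sum_{t<t_\star}q_t\le r_0+\frac D{16}\le2D\,.\label{eq:sum}
\end{align}
Both terms on the left are nonnegative, so the expected number of cuts is at most $32D$. Now~\eqref{eq:progress} gives $\E t_\star\le4mD+128mD$. Given $\cF_t$, a round makes at most $\frac12+2$ calls in expectation. This proves the bound $330\,mD$.

The first expectation in~\eqref{eq:sum} is the expected sum of $f(\xx_t)-f^\star$ over the $mD$ steps. By Jensen's inequality, $\E f(\bar\xx)-f^\star\le\frac{2D}{\gamma mD}=\eps$.
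\end{proof}

A fixed budget is obtained by running the method with accuracy $\eps/10$ and stopping it after ten times the above number of calls. By Markov's inequality this returns an $\eps$-optimal point with probability at least $\frac45$.

\paragraph{Strongly convex functions.} Here we use the usual restarts on shrinking balls \citep{jn}.

\begin{corollary}\label{cor:strong}
Assume in addition that $f(\xx)-f^\star\ge\frac\mu2\norm{\xx-\xx^\star}^2$ on $\cX$ for a known $\mu>0$, and let $\Lambda_\mu:=\ln\bigl(2+\frac{G^2}{\mu\eps}\bigr)$. Then an $\eps$-optimal point can be found with probability at least $\frac45$ using
\begin{align*}
 \cO\left(d\Lambda_\mu^2+d\Lambda_\mu\frac{\sop}{\sqrt{\mu\eps}}+\frac{\sigma^2}{\mu\eps}\right)
 =\cO\left(d^2\Lambda_\mu^2+\frac{\sigma^2}{\mu\eps}\right)
\end{align*}
oracle calls.
\end{corollary}
\begin{proof}
The growth condition and $f(\xx_0)-f^\star\le G\norm{\xx_0-\xx^\star}$ imply $f(\xx_0)-f^\star\le2G^2/\mu$. Put $\eps_j:=16^j\eps$ and let $J=\cO(\Lambda_\mu)$ be the least $j\ge0$ with $\eps_j\ge2G^2/\mu$. Set $\uu_J:=\xx_0$. For $j=J-1,\dots,0$, run the method from $\uu_{j+1}$ on the set $\{\xx\in\cX:\norm{\xx-\uu_{j+1}}\le R_j\}$, with $R_j^2:=2\eps_{j+1}/\mu$ and accuracy $\eps_j':=2^{-j}\eps_j/20$. Call the output $\uu_j$.

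If $\uu_{j+1}$ is $\eps_{j+1}$-optimal, this set contains $\xx^\star$. Then $\uu_j$ is $\eps_j$-optimal except with probability $2^{-j}/20$. Hence $\uu_0$ is $\eps$-optimal with probability at least $\frac9{10}$.

The cost bound of Theorem~\ref{thm:upper} holds for each run whether or not the earlier runs succeeded. Since $R_j/\eps_j'\le114\cdot2^{-j}/\sqrt{\mu\eps}$, these bounds sum to the stated order. Stopping at ten times their sum adds at most $\frac1{10}$ to the failure probability.
\end{proof}

\section{Lower Bound---The Two Complexities Do Not Add}
We now allow arbitrary randomized methods, which may query any point of $\R^d$.

\begin{theorem}\label{thm:lower}
Let $k$ be a positive multiple of $4$, and suppose that
\begin{align*}
 d\ge12800\,k^3\,,\qquad\frac{\sigma R}\eps\ge38400\,k^{7/2}\,,\qquad\frac{GR}\eps\ge d^2\,.
\end{align*}
There is a matrix $\Sigma\succeq0$ of trace at most $\sigma^2$ with the following property. Consider oracles that return a subgradient plus independent $\mathcal N(\mathbf 0,\Sigma)$ noise. Suppose that a method makes at most $T$ calls and finds an $\eps$-optimal point with probability at least $\frac23$, for every convex $G$-Lipschitz function on $\R^d$ that has a minimizer of norm at most $R$. Then $T>\frac{kd}{32\ln(2d)}$.
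\end{theorem}

The largest admissible $k$ has order $\min\{S^{2/7},d^{1/3}\}$. If $S^{2/7}\ge d^{1/3}$, then $S^2\ge dS^{2/7}$. Together with the classical bound $\Omega(S^2)$, the theorem therefore gives~\eqref{eq:lower}.

The proof has two halves. To minimize the function below, a method must approximate $B\yy$ for $k/2$ robustly independent vectors $\yy$, where $B$ is a random matrix with at least $d/2$ rows. This requires $\Omega(kd)$ bits of information. But the rows of $B$ appear only in the noisy coordinates of the gradient, and an answer carries only $\cO(\log d)$ further bits.

\paragraph{The instance.} Let $N:=6400k^3$, $n:=d-N\ge d/2$, $\beta:=80k$ and $M:=10\beta d$. Write $\xx=(\yy,\zz)\in\R^N\times\R^n$. Let $B\in\R^{n\times N}$ have independent $\mathcal N(0,\beta^2)$ entries, and denote its rows by $\vb_i$. Independently, draw $w_1,\dots,w_k$ independently and uniformly from $\{1,\dots,N\}$. With $\nu(\yy):=\max_a(-y_a)_+$, define
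\begin{gather*}
 h_0(\yy):=\max\left\{8k\,\nu(\yy),\ \frac{\norm{\yy}_1}k-2\right\}\,,\qquad h_j(\yy):=2-\frac jk-y_{w_j}\quad(1\le j\le k)\,,\\
 f_j(\xx):=\max\bigl\{\norm{M\zz-B\yy}_\infty,\ h_0(\yy),\dots,h_{j-1}(\yy)\bigr\}\,,\qquad f:=f_{k+1}\,.
\end{gather*}
List the pieces of $f$ in a fixed order: first the $2n$ functions $\pm(Mz_i-\lin{\vb_i,\yy})$, then $h_0,\dots,h_k$. The oracle selects the first piece that attains the maximum. It returns the gradient of this piece (a fixed choice of subgradient for $h_0$), with $\mathcal N(\mathbf 0,k\beta^2I_N)$ noise added to the $\yy$-block. The total variance is $Nk\beta^2=N^2$.

We realize the noise as follows. Draw independent $\vxi_{i,l},\vxi'_t\sim\mathcal N(\mathbf 0,k\beta^2I_N)$ in advance. The $l$-th time that row $i$ is selected, the answer is $\pm\bigl(-(\vb_i+\vxi_{i,l}),\,M\ve_i\bigr)$, with the sign of the selected piece. If call $t$ selects one of the $h_j$, its noise is $\vxi'_t$. By symmetry of the Gaussian law, this is the stated oracle.

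Fix a method that makes exactly $T$ calls, and regard its output $\hat\xx$ as query number $T+1$. Let $\cE$ be the event that there are $k/2$ queries $(\yy^l,\zz^l)$ with
\begin{align}
 \dist\bigl(\yy^l,\operatorname{span}\{\yy^1,\dots,\yy^{l-1}\}\bigr)>\frac1{8k}\qquad\text{and}\qquad\norm{M\zz^l-B\yy^l}_\infty\le3\,,\qquad1\le l\le\frac k2\,.\label{eq:event}
\end{align}
We need one fact from linear algebra, which is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
Say that a subspace $\cV\subseteq\R^N$ \emph{covers} an index $w$ if some $\yy$ satisfies $\norm{\yy}_1\le5k$, $y_w\ge\frac1{2k}$ and $\dist(\yy,\cV)\le\frac1{8k}$. A subspace of dimension at most $k$ covers fewer than $320k^3$ indices.
\end{lemma}

\begin{lemma}\label{lem:must}
It holds that $\Pr(\cE)\ge\Pr\bigl(f(\hat\xx)<1\bigr)-\frac15$.
\end{lemma}
\begin{proof}
For $1\le j\le k$, say that $\xx$ \emph{reaches level $j$} if $f_j(\xx)<2-\frac jk+\nu(\yy)$. Such a point also reaches all lower levels. It satisfies $8k\,\nu(\yy)<2+\nu(\yy)$, so $\nu(\yy)\le\frac1{2k}$ and $f_j(\xx)\le3$. Therefore
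\begin{align}
 \norm{\yy}_1\le5k\,,\qquad\norm{M\zz-B\yy}_\infty\le3\,.\label{eq:reach}
\end{align}
If $\xx$ reaches level $j+1$, then $h_j(\yy)<2-\frac{j+1}k+\frac1{2k}$, that is, $y_{w_j}>\frac1{2k}$.

Let $\yy^{(j)}$ be the $\yy$-block of the first query that reaches level $j$, or $\mathbf 0$ if there is none. Put $\cV_j:=\operatorname{span}\{\yy^{(1)},\dots,\yy^{(j)}\}$. If $\xx$ does not reach level $j$, then $f_j(\xx)\ge h_l(\yy)$ for all $l\ge j$, so the oracle selects a piece of $f_j$. Up to and including the first query that reaches level $j$, the method thus makes the same queries on $f$ as on $f_j$. Neither $f_j$ nor the levels $1,\dots,j$ involve $w_j$. Hence $\cV_j$ is independent of $w_j$.

By Lemma~\ref{lem:cover}, $\cV_j$ covers $w_j$ with probability at most $\frac{320k^3}N=\frac1{20}$. By Markov's inequality, with probability at least $\frac45$ this happens for at most $k/4$ indices $j$. Suppose that this is the case and that $f(\hat\xx)<1$. Then $\hat\xx$ reaches level $k$, so all levels are reached. For at least $k-1-\frac k4\ge\frac k2$ indices $j<k$, the space $\cV_j$ does not cover $w_j$, which forces $\dist(\yy^{(j+1)},\cV_j)>\frac1{8k}$. Together with~\eqref{eq:reach}, this gives~\eqref{eq:event}.
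\end{proof}

\begin{lemma}\label{lem:cannot}
If $T\le\frac{kd}{32\ln(2d)}$, then $\Pr(\cE)\le e^{-kd/16}$.
\end{lemma}
\begin{proof}
Give each call a \emph{label}. It is the row and the sign if a row is selected, the symbol $0$ if $h_0$ is selected, and the index $w_j$ if $h_j$ with $j\ge1$ is selected. There are $2n+1+N\le2d$ labels.

Fix a sequence of $T$ labels. Consider the \emph{forced run}, in which the answers are generated according to these labels, regardless of which piece is maximal. The true run always equals one of the at most $(2d)^T$ forced runs. So it suffices to bound the probability of~\eqref{eq:event} in each forced run.

Call a row \emph{light} if it occurs at most $k$ times in the sequence. At least $n-T/k\ge n/2$ rows are light. We condition on the random seed of the method, on all $\vxi'_t$, on $\vb_i+\vxi_{i,l}$ for light rows $i$ and $l\le k$, and on all $\vb_i$ and $\vxi_{i,l}$ of the other rows. This determines all queries of the forced run. Conditionally, the light rows are independent Gaussian vectors with covariance
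\begin{align*}
 \left(\frac1{\beta^2}+\frac k{k\beta^2}\right)^{-1}I_N=\frac{\beta^2}2I_N\,.
\end{align*}

Fix an ordered tuple of $k/2$ queries that satisfies the distance condition in~\eqref{eq:event}, and fix a light row $i$. Given also $\lin{\vb_i,\yy^1},\dots,\lin{\vb_i,\yy^{l-1}}$, the variable $\lin{\vb_i,\yy^l}$ is Gaussian with variance at least $\frac{\beta^2}{128k^2}=50$. It lies within $3$ of $Mz_i^l$ with probability at most $6/\sqrt{100\pi}<1/e$. Hence the tuple satisfies~\eqref{eq:event} with probability at most $e^{-(k/2)(n/2)}\le e^{-kd/8}$.

There are at most $(T+1)^{k/2}\le d^k\le e^{kd/32}$ tuples and at most $(2d)^T\le e^{kd/32}$ label sequences. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling the argument and the values of the functions preserves $\sigma R/\eps$ and $GR/\eps$. So we may assume $\eps=\frac12$ and $R=3\sqrt k$. The hypotheses then give $\sigma\ge N$ and $G\ge\frac{d^2}{6\sqrt k}\ge2M$. In particular, the above noise covariance has trace at most $\sigma^2$.

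Let $\yy^\star$ equal $2$ on $\{w_1,\dots,w_k\}$ and $0$ elsewhere, and let $\zz^\star:=B\yy^\star/M$. Then $f(\yy^\star,\zz^\star)=0=\min f$. By Markov's inequality, $\norm{B}_F\le M$ with probability at least $0.99$. In that case $f$ is $2M$-Lipschitz and $\norm{(\yy^\star,\zz^\star)}^2\le8k\le R^2$. A method as in the theorem therefore has $\Pr(f(\hat\xx)<1)\ge0.99\cdot\frac23=0.66$. Lemma~\ref{lem:must} gives $\Pr(\cE)\ge0.46$. By Lemma~\ref{lem:cannot}, this forces $T>\frac{kd}{32\ln(2d)}$.
\end{proof}

\paragraph{Strongly convex functions.} Add the known term $\frac\mu2\norm{\xx}^2$ with $\mu=\eps/R^2$, and let $\cX$ be the ball of radius $R$. An $\frac\eps2$-optimal point of the sum is $\eps$-optimal for $f$. Hence the lower bound also holds for $\mu$-strongly convex problems, with $S$ of order $\sigma/\sqrt{\mu\eps}$. In particular, the factor $L/\mu$ in~\eqref{eq:stich} has no counterpart of order $\tilde\cO(d)$ for general strongly convex functions.

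\section{Discussion}
The optimal statistical term of SGD is compatible with a logarithmic dependence on the conditioning. Unlike for gradient methods, however, the deterministic and the statistical complexity do not simply add. Let $\alpha$ be the infimum of the exponents for which $\tilde\cO(d^\alpha+S^2)$ calls suffice. Theorem~\ref{thm:upper} gives $\alpha\le2$, and Theorem~\ref{thm:lower} with $S=d^{\alpha/2}$ gives $\alpha\ge7/6$. We have not determined $\alpha$. The hard instance has $\sop R/\eps=480k^2$, so in terms of the directional noise the exponent in the mixed term lies between $1/2$ and $1$.

Theorem~\ref{thm:upper} uses convexity only through $\lin{\nabla f(\xx),\xx-\xx^\star}\ge f(\xx)-f^\star$ and in the final averaging. If one returns one of the $mD$ averaged points uniformly at random, the theorem therefore also holds under convexity with respect to the optimum, the relaxation considered by \citet{stich}.

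Some limitations remain. The hard instance is nonsmooth. The method needs upper bounds on $G$, $R$ and $\sigma$, and we have not optimized its constants. Finally, we count oracle calls only: each round also solves an explicit convex program, and an efficient way to update its solution is left for future work.

\appendix
\section{Technical Lemmas}

\subsection{Properties of Models}\label{app:model}
\begin{proof}[Proof of Lemma~\ref{lem:relax}]
As a function of $s=\lin{\va_i,\uu-\vc_i}$, the replacement is $\psi(s):=\phi(s_i)+\phi(\theta(s-s_i))$. We have $\psi(s_i)=\phi(s_i)$ and $\psi'(s_i)=2\theta=\phi'(s_i)$. So the value and the gradient of the model at $\xx$ are unchanged. The new model is strongly convex, hence $\xx$ remains its minimizer over $\cX$.

If $\theta=0$, then $\psi\equiv-1$ and both bounds hold. Otherwise $\theta=1+s_i\in(0,\frac12)$, and
\begin{align*}
 \phi'(s)=2\bigl(\theta+(s-s_i)\bigr)_+\,,\qquad\psi'(s)=2\bigl(\theta+\theta^2(s-s_i)\bigr)_+\,.
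\end{align*}
For $s\le s_i$ we have $\psi'\ge\phi'$, and hence $\psi\le\phi$. For $s\ge s_i$ we have $\phi(s)-\psi(s)=(1-\theta^2)(s-s_i)^2$. This is nonnegative, and it is at least $\frac34\cdot\frac14$ when $s\ge0$. As $\psi$ is nondecreasing, $\psi(s)\le\psi(s_+)\le\phi(s_+)-\frac3{16}$ for all $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\rho:=\norm{\uu-\xx}_H$ and $\Delta:=V(\uu)-V(\xx)$. Optimality of $\xx$ gives $\lin{\nabla V(\xx),\uu-\xx}\ge0$, so $\Delta\ge\lambda\norm{\uu-\xx}^2$ by strong convexity.

Suppose that $\rho\le\frac12$. Then $|\lin{\va_i,\uu-\xx}|\le\frac12$ for all $i$. Since $V$ is taut, the arguments of all cuts are at least $-1$ on the segment from $\xx$ to $\uu$. On this segment $V$ agrees with a quadratic with Hessian $2H$, so $\Delta\ge\rho^2$. If $\rho>\frac12$, we apply this bound to $\xx+\frac{\uu-\xx}{2\rho}\in\cX$, and convexity gives $\Delta\ge\frac\rho2$.

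Since $\norm{\vh}_{H^{-1}}\le\frac14$, in both cases
\begin{align*}
 \frac\Delta2+\lin{\vh,\uu-\xx}\ge\frac12\min\left\{\rho^2,\frac\rho2\right\}-\rho\norm{\vh}_{H^{-1}}\ge-\frac{\norm{\vh}^2_{H^{-1}}}2\,.
\end{align*}
Moreover, $\frac\Delta2+\lin{\vv,\uu-\xx}\ge\frac\lambda2\norm{\uu-\xx}^2-\norm{\vv}\norm{\uu-\xx}\ge-\frac{\norm{\vv}^2}{2\lambda}$. The claim is the sum of these two inequalities.
\end{proof}

\subsection{Small Subspaces Cover Few Indices}\label{app:cover}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Suppose that the set $W$ of covered indices has at least $320k^3$ elements. Fix a witness $\yy^w$ for each $w\in W$. Let $I$ be a uniformly random subset of $W$ of size $4k$. Given $w\in I$, the expected $\ell_1$-norm of $\yy^w$ on $I\setminus\{w\}$ is at most
\begin{align*}
 5k\cdot\frac{4k-1}{|W|-1}\le\frac{20k^2}{|W|}\le\frac1{16k}\,.
\end{align*}
So this norm is at most $\frac1{8k}$ with conditional probability at least $\frac12$. Hence for some $I$ it is at most $\frac1{8k}$ for at least $2k$ indices $w\in I$.

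Let $\cV_I\subseteq\R^I$ be the restriction of $\cV$ to the coordinates in $I$, and let $P$ be the orthogonal projection onto $\cV_I$. For each of these $2k$ indices, the vector $y^w_w\ve_w$ is within $\frac1{8k}+\frac1{8k}$ of $\cV_I$. As $y_w^w\ge\frac1{2k}$, we get $\dist(\ve_w,\cV_I)\le\frac12$, and so $\norm{P\ve_w}^2\ge\frac34$. Therefore $k\ge\dim\cV_I=\operatorname{tr}P\ge\frac32k$, a contradiction.
\end{proof}

\end{document}
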